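\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pro}{\noindent{\bf Proof. \hspace{2mm}}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{{\Large An Evans--Krylov Theorem for Control Problems with Uniformly Degenerate Venttsel Boundary Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a global $C^{2,\alpha}$ estimate, for small $\alpha>0$, for uniformly elliptic Bellman equations with a Venttsel boundary condition that is itself of Bellman type. The controlled boundary diffusion may vanish, for some controls or at some points. We assume that its eigenvalues remain comparable, that the controlled boundary coefficients satisfy bounds and H\"older conditions weighted by its size, and that the boundary operator contains a fixed oblique field. Under the usual sign conditions we obtain a unique classical solution and, for compact control sets and monotone costs, an optimal control. For the Laplace and Laplace--Beltrami operators with normal reflection, every $\alpha<1/2$ is allowed and no $\alpha>1/2$ is. If the boundary diffusion degenerates in some directions only, a classical solution need not exist.
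\end{abstract}

\section{Introduction}
\label{intro}

This paper concerns elliptic control problems in which the control acts on the diffusion along the boundary and is able to switch it off. We begin with the formulation.

Let $\Omega\subset\RR^n$, $n\ge2$, be a bounded domain and $U$ a set of control values. For each $u\in U$ we are given a uniformly elliptic operator $L_u$ in $\Omega$ and an operator $V_u$ on $\partial\Omega$ of second order in the tangential variables. A control $u:\overline\Omega\to U$ and its state $y$ are related by
\begin{equation}\label{state}
\begin{aligned}
L_{u(x)}y+f_{u(x)}&=0 &&\mbox{in }\Omega,\\
V_{u(x)}y+g_{u(x)}+\beta\cdot Dy&=\varphi(x,y) &&\mbox{on }\partial\Omega,
\end{aligned}
\end{equation}
where $\beta$ points into $\Omega$. The precise assumptions are in Section \ref{sect:2}. We wish to minimize
\begin{equation}\label{cost}
J=\int_\Omega j(x,y(x))\,dx ,
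\end{equation}
where $j$ is continuous on $\overline\Omega\times\RR$ and strictly decreasing in $y$. This leads to the Bellman problem
\begin{equation}\label{bell}
\begin{aligned}
\cF[y]&:=\sup_{u\in U}\{L_uy+f_u\}=0 &&\mbox{in }\Omega,\\
\cG[y]&:=\sup_{u\in U}\{V_uy+g_u\}+\beta\cdot Dy-\varphi(x,y)=0 &&\mbox{on }\partial\Omega .
\end{aligned}
\end{equation}
The question is whether (\ref{bell}) has a solution that is $C^2$ up to the boundary, since an optimal control can then be read off from its second derivatives. A simple instance is
\begin{equation}\label{model}
-\Delta y+y=0\ \mbox{ in }\Omega,\qquad
\partial_\nu y+\max\{0,\Delta_{\partial\Omega}y\}=\varphi(x,y)\ \mbox{ on }\partial\Omega .
\end{equation}

Second order boundary conditions go back to Venttsel \cite{ven}. Luo and Trudinger developed their linear and quasilinear theory \cite{lt1,lt2}. For later work see the survey \cite{an}, and also \cite{naz} on degenerate quasilinear problems and \cite{anps} on discontinuous coefficients. Our starting point is the paper of Luo \cite{luo}, who derived necessary optimality conditions, with states in $C^{2,\alpha}(\overline\Omega)$, for the boundary condition $\Delta_{\partial\Omega}y+\partial_\nu y=\varphi(x,y,u)$. There the principal part is fixed and nondegenerate. For fully nonlinear Venttsel conditions, Barles and Chasseigne \cite{bc} proved comparison principles for viscosity solutions of parabolic problems.

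The classical solvability of (\ref{bell}) is understood in two extreme cases. When $V_u=0$ and $g_u=0$ it is the oblique derivative problem for the Bellman equation, treated in \cite{lions,lieb,saf,ms,lz}. When the $V_u$ are uniformly elliptic, $\beta\cdot Dy$ is a lower order term, and the Evans--Krylov theory \cite{evans,krylov,cc} can be applied first on $\partial\Omega$ and then in $\Omega$. Neither argument covers (\ref{model}), in which the order of the boundary condition changes across a set that depends on the solution. To our knowledge no second derivative estimate has been available for problems of this kind.

We prove a $C^{2,\alpha}(\overline\Omega)$ estimate that requires no lower bound on the boundary diffusion (Theorem \ref{est}), and deduce classical solvability (Theorem \ref{main}). The main hypothesis is that the diffusion degenerates in all tangential directions at the same rate. In addition, the variation in $x$ of the controlled boundary coefficients must be small where the diffusion is small. The exponent $\alpha$ is small in general, but for problems such as (\ref{model}) it may be any number below $1/2$.

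Section \ref{sect:2} contains the assumptions, a comparison principle and the known results we use. In Section \ref{sect:3} we prove two Liouville theorems in a half space, which are the core of the argument. The main theorems and the application to (\ref{state})--(\ref{cost}) are in Section \ref{sect:4}. Section \ref{sect:5} gives examples showing the role of the hypotheses.

\section{State Equation}
\label{sect:2}

Let $0<\alpha<1$ and let $\partial\Omega$ be of class $C^{2,\alpha}$, with inward unit normal $\nu$. Put $\Pi=I-\nu\otimes\nu$, $\partial_i=\Pi^{ik}D_k$, $\partial_{ij}=\partial_i\partial_j$ and $\Delta_{\partial\Omega}=\Pi^{ij}\partial_{ij}$. We write $|\cdot|_k$, $|\cdot|_{k,\alpha}$ and $[\,\cdot\,]_\alpha$ for the $C^k$ norm, the $C^{k,\alpha}$ norm and the H\"older seminorm, and $A:M=\tr(AM)$. The operators are
\[
L_uy=a_u^{ij}D_{ij}y+b_u\cdot Dy+c_uy,\qquad
V_uy=A_u^{ij}\partial_{ij}y+\tau_u\cdot Dy+\kappa_uy ,
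\]
where $a_u(x)$ and $A_u(x)$ are symmetric, $A_u\ge0$ and $A_u\nu=0$. The size of the boundary diffusion is $\mu_u=\tr A_u$. For a function $h$ on $\partial\Omega$ let
\[
\langle h\rangle_u=\sup_{x\ne z}\frac{|h(x)-h(z)|}{|x-z|^\alpha\,(\mu_u(x)+|x-z|)} .
\]
It follows from the definition that
\begin{equation}\label{prod}
|h|\le N\mu_u,\quad\langle h\rangle_u\le N\qquad\Longrightarrow\qquad\langle hw\rangle_u\le N|w|_{0,\alpha}.
\end{equation}

Fix $0<\lambda\le1/n$ and $K>0$. For the \emph{a priori} estimate we assume the following, for all $u\in U$.
\begin{description}
\item[(A1)] $\lambda I\le a_u\le\lambda^{-1}I$ and $|a_u|_{0,\alpha}+|b_u|_{0,\alpha}+|c_u|_{0,\alpha}\le K$.
\item[(A2)] $A_u\ge\lambda\mu_u\Pi$.
\item[(A3)] $\mu_u\le K$, $\ |\tau_u|+|\kappa_u|\le K\mu_u$ and $\langle A_u\rangle_u+\langle\tau_u\rangle_u+\langle\kappa_u\rangle_u\le K$.
\item[(A4)] $\beta\cdot\nu\ge\lambda$, $\ |\beta|\le\lambda^{-1}$ and $|\beta|_{1,\alpha}\le K$.
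\end{description}
For existence and uniqueness we add:
\begin{description}
\item[(A5)] $|f_u|_{0,\alpha}+|g_u|_0+\langle g_u\rangle_u\le K$, $\ c_u\le0$, $\ \kappa_u\le0$, $\ (\beta+\tau_u)\cdot\nu\ge0$, and $\varphi\in C^{1,\alpha}_{\rm loc}(\partial\Omega\times\RR)$ with $\partial\varphi/\partial y\ge c_0>0$.
\end{description}
Condition (A2) is what we mean by uniform degeneracy. Conditions of this type are familiar from the quasilinear theory, see \cite{an}. We call the problem \emph{isotropic} if $a_u=I$, $\beta=\nu$ and every $A_u(x)$ is a multiple of $\Pi(x)$.

When $\mu_u$ has a positive lower bound, $\langle\cdot\rangle_u$ is equivalent to the usual H\"older seminorm. For a degenerate example, let $m\ge0$ belong to $C^{1,\delta}(\partial\Omega)$, $0<\delta\le1$. Nonnegativity gives $|\partial m|\le C(m/s+s^\delta)$ for small $s>0$, and the choice $s=|x-z|^{1/(1+\delta)}$ gives
\[
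|m(x)-m(z)|\le C|x-z|^{\delta/(1+\delta)}(m(x)+|x-z|).
\]
So, for $\alpha\le\delta/(1+\delta)$, (A2), (A3) and the bound on $g_u$ hold when
\[
V_uy+g_u=m_u(x)\,(\widehat V_uy+\widehat g_u)+k_u .
\]
Here the $m_u\ge0$ are bounded in $C^{1,\delta}$ and may have arbitrary zero sets, the $\widehat V_u$ are uniformly elliptic on $\partial\Omega$, their coefficients and the $\widehat g_u$ are bounded in $C^\alpha$, and the $k_u$ are bounded constants.

An upper semicontinuous $w$ on $\overline\Omega$ is a \emph{viscosity subsolution} of (\ref{bell}) if, whenever $\phi\in C^2(\overline\Omega)$ touches $w$ from above at $x$, either $\cF[\phi](x)\ge0$, or $x\in\partial\Omega$ and $\cG[\phi](x)\ge0$. Supersolutions are defined symmetrically. Since $A_u\ge0$ and $(\beta+\tau_u)\cdot\nu\ge0$, classical subsolutions and supersolutions are also viscosity ones.

Translate so that $x_1>0$ in $\Omega$, and let $\psi=N-e^{kx_1}$. Taking first $k$ and then $N$ large, we have
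\begin{equation}\label{psi}
\psi>0,\qquad L_u\psi\le-1,\qquad V_u\psi+\beta\cdot D\psi-c_0\psi\le-1\qquad(u\in U).
\end{equation}

\begin{lemma}\label{comp}
Assume (A1) and (A3)--(A5). Let $w$ be a viscosity subsolution, and let $y\in C^2(\overline\Omega)$ satisfy $\cF[y]\le s$ and $\cG[y]\le s$ for a constant $s\ge0$. Then $w\le y+s\psi$. The symmetric statement holds for supersolutions.
\end{lemma}

\pro Let $s'>s$ and suppose that $m=\max(w-y-s'\psi)>0$. Then $\phi=y+s'\psi+m$ touches $w$ from above. By (\ref{psi}) and (A5), $\cF[\phi]\le s-s'<0$ on $\overline\Omega$ and $\cG[\phi]\le s-s'<0$ on $\partial\Omega$, which is a contradiction. Now let $s'\downarrow s$. For supersolutions use $y-s'\psi-m$. \fin

We quote two groups of results. The first is the linear theory of Luo and Trudinger \cite[Theorems 1.5 and 1.6]{lt1}.

\begin{theorem}\label{linear}
Let $L$ and $V$ be operators of the above form with $C^\alpha$ coefficients, uniformly elliptic in $\Omega$ and on $\partial\Omega$ respectively, with $c\le0$, $\tau\cdot\nu\ge0$ and $\kappa<0$. Then $(L,V)$ is an isomorphism of $C^{2,\alpha}(\overline\Omega)$ onto $C^\alpha(\overline\Omega)\times C^\alpha(\partial\Omega)$.
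\end{theorem}

For the second, write $x=(x',x_n)$, $H=\{x_n\ge0\}$ and $T=\{x_n=0\}$. For $z\in T$ let $B_r^+(z)=\{x\in H:|x-z|\le r\}$ and $T_r(z)=B_r^+(z)\cap T$. The centre is omitted when it is $0$. A \emph{convex operator} will mean a convex function $F$ of a symmetric matrix such that $\lambda\tr N\le F(M+N)-F(M)\le\tr N$ for $N\ge0$.

\begin{theorem}\label{known}
For $\gamma\in(0,1]$ there are $\gamma'\in(0,1)$ and $C$, depending only on $n,\lambda,\gamma$, such that the following hold for bounded continuous viscosity solutions $w$.
\begin{description}
\item[(i)] Let $F(D^2w,x)=0$ in the unit ball of $\RR^d$, $d\le n$. Suppose that each $F(\cdot,x)$ is a convex operator, $|F(0,x)|\le N$ and $|F(M,x)-F(M,z)|\le N|x-z|^\gamma$. Then $|w|_{2,\gamma';B_{1/2}}\le C(|w|_0+N)$.
\item[(ii)] Let $w\in C(B_1^+)$ solve $F(D^2w)=0$ in the interior of $B_1^+$, with $F$ a convex operator. Then, for $k=1,2$,
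\[ |w|_{k,\gamma';B_{1/2}^+}\le C(|w|_0+|F(0)|+|w|_{k,\gamma;T_1}). \]
\item[(iii)] If $w$ is as in (ii) and $D_nw=0$ on $T_1$, then $|w|_{2,\gamma';B_{1/2}^+}\le C(|w|_0+|F(0)|)$.
\end{description}
\end{theorem}

Part (i) is contained in \cite[Theorems 6.6 and 8.1]{cc}. Part (ii) is Krylov's boundary estimate, in the form of \cite[Theorems 1.1 and 1.2]{ss}, combined with (i). Part (iii) is in \cite{ms}; see also \cite[Theorem 1.3]{lz}.

\section{Liouville Theorems}
\label{sect:3}

Under rescaling the boundary operators in (\ref{bell}) need not converge, because the ratio of their second and first order parts can behave arbitrarily. One property does survive: a control that is optimal at one point gives an inequality at every other point. We take this as a definition.

Let $\cK_d$ be the cone of symmetric $d\times d$ matrices $A\ge0$ with $A\ge\lambda(\tr A)I$. A prime denotes differentiation in $x'$. We say that $v\in C^2(H)$ belongs to $\cS=\cS(\lambda)$ if it has the following two properties.
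\begin{description}
\item[(S1)] For each $x\in H$ there is $a(x)\in\cK_n$ of trace one such that
\[ a(x):(D^2v(z)-D^2v(x))\le0\qquad\mbox{for all }z\in H. \]
\item[(S2)] There is $\ell\in\RR^{n-1}$ for which $p=D_nv+\ell\cdot x'$ has this property. For each $x\in T$ there are $A(x)\in\cK_{n-1}$ and $\theta(x)\ge0$, not both zero, such that
\[ A(x):(D'^2v(z)-D'^2v(x))+\theta(x)(p(z)-p(x))\le0\qquad\mbox{for all }z\in T. \]
\end{description}
No regularity of $a,A,\theta$ and no bound on $\ell$ is assumed. The class $\cS$ is invariant under tangential translations, dilations, multiplication by positive constants, and addition of polynomials of degree at most two, with $\ell$ changed accordingly. We call $v\in\cS$ \emph{normalized} if $|Dv|\le1$ in $B_1^+$. In this section constants depend only on $n$ and $\lambda$ unless indicated otherwise.

Put $\cL=a(x):D^2$ and $\cB=A(x):D'^2+\theta(x)D_n$. By (S1),
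\[ F(M)=\sup_{x\in H}\ a(x):(M-D^2v(x)) \]
is a finite convex operator, and $F(D^2v)=0$ in $H$. We shall use two elementary facts about $0\ne A\in\cK_d$:
\begin{equation}\label{mat}
s\ge0,\quad M\ge-sI,\quad A:M\le s\tr A\qquad\Longrightarrow\qquad|M|\le Cs,
\end{equation}
\begin{equation}\label{rad}
A:D^2|x|^{-k}>0\qquad\mbox{for }0\ne x\in\RR^d,\quad k=1/\lambda .
\end{equation}

The first lemma is Bernstein's method applied to difference quotients; compare \cite{cdv}.

\begin{lemma}\label{lower}
If $v$ is normalized, then $D'^2v\ge-CI$ in $B_{1/2}^+$.
\end{lemma}

\pro Let $e$ be a tangential unit vector. Replacing $e$ by $-e$ does not change $v_{ee}$, so we may assume $\ell\cdot e\ge0$. For $0<h<1/4$ put
\[
q=2-\frac{v(x+he)-v(x)}{h},\qquad w=\frac{2v(x)-v(x+he)-v(x-he)}{h^2}.
\]
Then $1\le q\le3$ in $B_{3/4}^+$. By (S1) and (S2), $\cL q$, $\cL w$ and $\cB w$ are nonnegative, and $\cB q\ge\theta\,\ell\cdot e\ge0$. Both $w$ and $D_eq$ tend to $-v_{ee}$ uniformly on $B_{3/4}^+$ as $h\to0$, so $|w-D_eq|\le1$ for small $h$.

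Take a smooth radial function $0\le\zeta\le1$ which equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge3/4$. Note that $D_n\zeta=0$ on $T$. Let
\[ \Phi=\zeta^2(w^+)^2+Nq^2+x_n . \]
We have $8\zeta w\,aD\zeta\cdot Dw+2\zeta^2aDw\cdot Dw\ge-8w^2aD\zeta\cdot D\zeta$, and likewise for $A$. Hence, where $w>0$,
\[
\cL\Phi\ge2N\lambda(D_eq)^2-C_1w^2,\qquad
\cB\Phi\ge(\tr A)\big(2N\lambda(D_eq)^2-C_1w^2\big)+\theta .
\]
Choose $N=2C_1/\lambda$, and let $x_0$ maximize $\Phi$ over $B_{3/4}^+$.

Suppose that $\zeta w^+>0$ at $x_0$. If $x_0\notin T$, then $\cL\Phi(x_0)\le0$. If $x_0\in T$, then $\cB\Phi(x_0)\le0$, which forces $A(x_0)\ne0$. In both cases $|D_eq|\le w/2$ at $x_0$, so $w(x_0)\le2$. Thus $\zeta w^+\le2$ at $x_0$ in every case, and $\Phi\le9N+5$. Let $h\to0$. \fin

Since $A$ may vanish, the boundary condition at a given point does not bound $D'^2v$ from above there. We obtain the bound from (S2) at a second point, chosen so that $A$ cannot vanish.

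\begin{lemma}\label{upper}
If $v$ is normalized, then $|F(0)|\le C$, and $|D'^2v|\le C$ on $T_{1/2}$.
\end{lemma}

\pro In the ball $|x-e_n/2|\le1/4$ the function $v-8|x-e_n/2|^2$ has an interior maximum, and $v+8|x-e_n/2|^2$ has an interior minimum. So $F(-16I)\le0\le F(16I)$, and $|F(0)|\le C$.

By translation and dilation it is enough to bound $D'^2v(0)$. We claim that there is $z\in T_{1/2}$ such that
\begin{equation}\label{good}
|D'^2v(z)|\le C,\qquad\mbox{and either } z=0\mbox{ or }p(z)<p(0).
\end{equation}
Granting this, suppose $z\ne0$. Property (S2) at $z$ gives
\[ A(z):(D'^2v(0)-D'^2v(z))+\theta(z)(p(0)-p(z))\le0 . \]
Therefore $A(z)\ne0$ and $A(z):D'^2v(0)\le C\tr A(z)$. Lemma \ref{lower} and (\ref{mat}) then bound $D'^2v(0)$.

To prove (\ref{good}), suppose first that $|\ell|\ge16$. On $T_{1/8}(-3\ell/(8|\ell|))$ we have $p\le-3<p(0)$. The mean of $\Delta'v$ over this ball is at most $C$ by the divergence theorem. So $\Delta'v(z)\le C$ at one of its points, and Lemma \ref{lower} gives (\ref{good}).

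Now let $|\ell|<16$, so that $|p|\le9$ in $B_{1/2}^+$. Let $\phi=N(1-|x+e_n|^{-k})$ with $k$ as in (\ref{rad}). Then $\cL\phi<0$, $\phi(0)=0$, and $\phi>0$ elsewhere in $H$. Fix $N$ so that $\phi\ge19$ where $|x|=1/2$. The functions
\[ p_h=h^{-1}(v(x+he_n)-v(x))+\ell\cdot x',\qquad h>0, \]
satisfy $\cL(p_h+\phi)<0$, so $p_h+\phi$ has no interior minimum. Letting $h\to0$, we see that $p+\phi$ attains its minimum over $B_{1/2}^+$ at a boundary point $z$. On the hemisphere $p+\phi\ge10>p(0)$. Hence $z\in T$ and $|z|<1/2$, and either $z=0$ or $p(z)\le p(0)-\phi(z)<p(0)$.

At $z$ we have $D'(p+\phi)=0$ and $D_n(p+\phi)\ge0$. Thus $|D'D_nv(z)|\le C$ and $D_{nn}v(z)\ge-C$. Together with Lemma \ref{lower} this gives $D^2v(z)\ge-CI$. Since $F(D^2v(z))=0$ and $|F(0)|\le C$, ellipticity gives $|D^2v(z)|\le C$. \fin

By Lemma \ref{upper} and Theorem \ref{known}(ii), there is $\gamma_1>0$ such that every normalized $v$ satisfies
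\begin{equation}\label{c1}
|v-v(0)|_{1,\gamma_1;B_{1/4}^+}\le C .
\end{equation}
Since $|D_nv|\le1$, we also have
\begin{equation}\label{ell}
|\ell|\le8\,(2+\osc_{T_{1/16}}p).
\end{equation}
We measure the distance of $v$ from the polynomials $P$ of degree at most two by
\[ E(v,r)=r^{-1}\inf_P\ \sup_{B_r^+}|Dv-DP| . \]
It decays when $v$ is close to solving a Neumann or a Dirichlet problem with polynomial data.

\begin{lemma}\label{approx}
There are $\sigma\in(0,1/32)$ and $\varepsilon\in(0,1)$ such that $E(v,\sigma)\le1/2$ for every normalized $v$ with
\begin{equation}\label{alt}
\osc_{T_{1/16}}p\le\varepsilon\qquad\mbox{or}\qquad\osc_{T_{1/16}}D'^2v\le\varepsilon .
\end{equation}
\end{lemma}

\pro Consider any sequence of normalized $v_i$, with $v_i(0)=0$, along which one of the two oscillations tends to zero. By Lemma \ref{upper} and (\ref{c1}), after passing to a subsequence, the operators $F_i$ converge locally uniformly to a convex operator $F_\infty$ with $|F_\infty(0)|\le C$. Also $v_i\to v_\infty$ in $C^1(B_{1/4}^+)$, and $F_\infty(D^2v_\infty)=0$ in the viscosity sense.

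In the first case (\ref{ell}) shows that $D_nv_\infty$ agrees on $T_{1/16}$ with an affine function $l(x')$ whose coefficients are bounded by $C$. We apply Theorem \ref{known}(iii) to $v_\infty-x_nl(x')$. In the second case $v_\infty$ agrees on $T_{1/16}$ with a quadratic polynomial whose coefficients are bounded by $C$, and we apply Theorem \ref{known}(ii).

Either way, $E(v_\infty,r)\le Cr^{\gamma'}$ for $r\le1/32$, with $C$ and $\gamma'$ independent of the sequence. Fix $\sigma$ so that $C\sigma^{\gamma'}\le1/4$. If no $\varepsilon$ worked for this $\sigma$, there would be such a sequence with $E(v_i,\sigma)>1/2$, contrary to the $C^1$ convergence. \fin

The next lemma says that if (\ref{alt}) fails, then the minimum of some pure tangential second derivative increases by a definite amount on a smaller ball.

\begin{lemma}\label{key}
There are $\eta>0$ and a finite set $\mathcal E$ of tangential unit vectors such that (\ref{alt}) holds for every normalized $v$ with
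\begin{equation}\label{pinch}
\min_{B_{1/16}^+}v_{ee}-\min_{B_{1/2}^+}v_{ee}\le\eta\qquad\mbox{for all }e\in\mathcal E .
\end{equation}
\end{lemma}

\pro Suppose that $s=\osc_{T_{1/16}}p>\varepsilon$. Let $x_-$ and $x_+$ be a minimum and a maximum point of $p$ on $T_{1/16}$, and put $M_0=D'^2v(x_-)$.

\emph{Step 1: the boundary condition is nondegenerate near $x_-$.} By (\ref{c1}), (\ref{ell}) and $s>\varepsilon$, we have $[p]_{\gamma_1;T_{1/4}}\le Cs$. So there is a constant $\rho_0\in(0,1/8)$ such that $p\le p(x_+)-s/2$ on $T'=T_{\rho_0}(x_-)$. For $x\in T'$, property (S2) with $z=x_+$ and Lemma \ref{upper} give
\[ \theta(x)s/2\le C\tr A(x). \]
Thus $A(x)\ne0$, and we may assume that $\tr A=1$ and $\theta\le C/s$ on $T'$. Define
\[
G(M,z)=\sup_{x\in T'}\big\{A(x):(M-D'^2v(x))+\theta(x)(p(z)-p(x))\big\}.
\]
By (S2), $G(D'^2v(z),z)=0$ for $z\in T'$. Since $\theta\,[p]_{\gamma_1}\le C$, the operator $G$ satisfies the hypotheses of Theorem \ref{known}(i) on $T'$, with $d=n-1$, $\gamma=\gamma_1$ and $N\le C$. Parts (i) and (ii) of that theorem now bound a H\"older norm of $D^2v$ on $B^+_{\rho_0/4}(x_-)$.

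Let $\delta>0$, to be fixed at the end. There is then $\rho\in(0,\rho_0/4)$, depending only on $n,\lambda,\delta$, such that
\begin{equation}\label{flat}
|D'^2v-M_0|\le\delta\qquad\mbox{in }B_\rho^+(x_-).
\end{equation}

\emph{Step 2: $M_0$ is almost a lower bound for $D'^2v$.} Let $\mathcal E$ be a $\delta$-net in the unit sphere of $\RR^{n-1}$. For $e\in\mathcal E$ put
\[ W=v_{ee}-\min_{B_{1/2}^+}v_{ee},\qquad m=W(x_-)-\delta . \]
Then $W\ge0$ in $B_{1/2}^+$, and $W\ge m$ in $B_\rho^+(x_-)$ by (\ref{flat}). Suppose $m>0$. On the half annulus $\rho\le|x-x_-|\le1/4$, which lies in $B_{1/2}^+$, let
\[ \phi=\frac{|x-x_-|^{-k}-4^k}{\rho^{-k}-4^k}. \]
Let $W_h$ be obtained from $W$ by replacing the function $v_{ee}$ by its symmetric second difference quotient. Then $\cL W_h\le0$ and $\cB W_h\le0$. Since $D_n\phi=0$ on $T$, (\ref{rad}) gives, for every $t>0$,
\[ \cL(W_h-m\phi-tx_n)<0,\qquad\cB(W_h-m\phi-tx_n)<0 . \]
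So the minimum of this function is attained on one of the two hemispheres. Letting $h,t\to0$, we get $W\ge m\phi$.

As $B_{1/16}^+\subset B_{1/8}^+(x_-)$, it follows that $W\ge c_\delta m$ in $B_{1/16}^+$, where $c_\delta=(8^k-4^k)/(\rho^{-k}-4^k)$. Take $\eta=c_\delta\delta$. Then (\ref{pinch}) gives $m\le\delta$. Hence $W(x_-)\le2\delta$, whatever the sign of $m$. In other words, $v_{ee}\ge M_0e\cdot e-2\delta$ in $B_{1/2}^+$ for $e\in\mathcal E$. By Lemma \ref{upper} and the choice of $\mathcal E$,
\begin{equation}\label{below}
D'^2v\ge M_0-C\delta I\qquad\mbox{on }T_{1/2},
\end{equation}
with $C$ independent of $\delta$.

\emph{Step 3.} For $z\in T_{1/16}$ we have $p(z)\ge p(x_-)$. So (S2) at $x_-$ gives $A(x_-):(D'^2v(z)-M_0)\le0$, and $A(x_-)\ne0$ by Step 1. By (\ref{below}) and (\ref{mat}), $|D'^2v-M_0|\le C\delta$ on $T_{1/16}$. Fix $\delta$ so that $2C\delta\le\varepsilon$. \fin

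\begin{theorem}\label{liou}
There is $\alpha_1=\alpha_1(n,\lambda)>0$ such that every $v\in\cS$ with $[D^2v]_{\alpha;H}<\infty$ for some $\alpha\in(0,\alpha_1)$ is a polynomial of degree at most two.
\end{theorem}

\pro Write $E(r)=E(v,r)$ and
\[ N(r)=\sum_{e\in\mathcal E}\Big(v_{ee}(0)-\min_{B_{r/2}^+}v_{ee}\Big). \]
This function is nonnegative and nondecreasing, and it is unchanged when a quadratic polynomial is added to $v$. If $R>E(r)$, then $(v-P)(rx)/(Rr^2)$ is normalized for a suitable $P$. Lemmas \ref{lower} and \ref{upper} therefore give $N(r)\le CE(r)$.

If also $R>\eta^{-1}(N(r)-N(r/8))$, the rescaled function satisfies (\ref{pinch}). Lemmas \ref{key} and \ref{approx} then give $E(\sigma r)\le R/2$. Consequently
\[ E(\sigma r)\le\tfrac12E(r)+\eta^{-1}(N(r)-N(\sigma r)). \]
The function $\Psi=E+\eta^{-1}N$ satisfies $\Psi\le CE$, and so
\[ \Psi(\sigma r)\le\Psi(r)-\tfrac12E(r)\le\sigma^{\alpha_1}\Psi(r)\qquad(r>0) \]
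for some $\alpha_1(n,\lambda)>0$. By hypothesis $\Psi(r)\le C[D^2v]_\alpha r^\alpha$. Hence
\[ \Psi(r)\le\sigma^{i\alpha_1}\Psi(\sigma^{-i}r)\to0\qquad\mbox{as }i\to\infty, \]
and $E\equiv0$. \fin

In the isotropic case the best exponent can be found. The function $p$ then solves a problem of Signorini type, and $1/2$ is the exponent familiar from \cite{ac}. The reduction to two variables is a known device for that problem; see for instance \cite{rs}.

\begin{theorem}\label{liou2}
Let $v\in\cS$, with every $a(x)$ and $A(x)$ a multiple of the identity. If $[D^2v]_{\alpha;H}<\infty$ for some $\alpha\in(0,1/2)$, then $v$ is a polynomial of degree at most two.
\end{theorem}

\pro By (S1), $\Delta v$ is constant. So $p\in C^1(H)$ is harmonic in the interior, and $D_np+\Delta'v$ is constant. With $A(x)=m(x)I$, property (S2) reads
\[ \theta(x)(p(z)-p(x))\le m(x)(D_np(z)-D_np(x)),\qquad x,z\in T . \]
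For a tangential vector $h$, let $w$ be either of the functions
\[ p(\cdot+h)-p,\qquad p(\cdot+h)+p(\cdot-h)-2p . \]
Then $\theta w\le mD_nw$ on $T$. As $\theta$ and $m$ are not both zero, $D_nw\ge0$ at the points of $T$ where $w>0$. Therefore the even extension of $w^+$ is subharmonic in $\RR^n$. Dividing the first difference by $|h|$ and letting $h\to0$, we find that the even extensions of $(D_ep)^+$ and $(D_ep)^-$ are subharmonic for every tangential $e$.

If two continuous nonnegative subharmonic functions on $\RR^n$ have zero product and grow at most like $|x|^\alpha$ with $\alpha<1$, then one of them vanishes identically (\cite{fh}; this also follows from the monotonicity formula of \cite{acf}). So no $D_ep$ changes sign, and all values of $D'p$ lie on one ray. After a rotation, $p=p(x_1,x_n)$ and $D_1p\ge0$. From now on we work in the $(x_1,x_n)$ plane.

The second difference $w$ is bounded, so $w^+$ is constant by Liouville's theorem for subharmonic functions in the plane. A positive constant would make $p$ grow quadratically. Thus $w\le0$, and $p$ is concave in $x_1$. In particular $0\le D_1p\le D_1p(0)$ on the positive $x_1$-axis.

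The even extension of $D_1p$ is subharmonic and grows at most like $|x|^\alpha$, with $\alpha<1/2$. By the Phragm\'en--Lindel\"of theorem in the plane slit along this axis, it is bounded, and hence constant. Since $p$ is harmonic, it is affine. So $D^2v$ is independent of $x_n$. Its entries are harmonic functions of $x'$ with sublinear growth, and are therefore constant. \fin

\section{Main result}
\label{sect:4}

We pass from the Liouville theorems to an estimate by a blow-up argument, following the method of Simon \cite{simon} and, for concave equations, Serra \cite{serra}.

\begin{theorem}\label{est}
There is $\alpha_0=\alpha_0(n,\lambda)\in(0,1/2]$ with the following property. Assume (A1)--(A4), and suppose that
\begin{equation}\label{range}
\alpha<\alpha_0,\qquad\mbox{or the problem is isotropic and }\alpha<1/2 .
\end{equation}
If $y\in C^{2,\alpha}(\overline\Omega)$ solves (\ref{bell}) with $\varphi=\varphi(x)$, then
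\[
|y|_{2,\alpha}\le C(|y|_0+\mathcal D),\qquad
\mathcal D=\sup_u\,[f_u]_\alpha+\sup_u\,\langle g_u\rangle_u+|\varphi|_{1,\alpha},
\]
where $C$ depends only on $n,\lambda,K,\alpha$ and $\Omega$.
\end{theorem}

\pro By interpolation it suffices to prove $[D^2y]_\alpha\le C(|y|_2+\mathcal D)$. The problem is positively homogeneous in $(y,f_u,g_u,\varphi)$. So if this fails, there is a sequence of problems satisfying the same hypotheses, with solutions $y_k$, such that
\[ [D^2y_k]_\alpha=1,\qquad\varepsilon_k:=|y_k|_2+\mathcal D_k\to0 . \]
We omit the index $k$ from their coefficients. Choose $x_k\ne\bar x_k$ with
\[ |D^2y_k(x_k)-D^2y_k(\bar x_k)|\ge\tfrac12r_k^\alpha,\qquad r_k=|x_k-\bar x_k| . \]
Then $r_k\to0$. Along a subsequence, $\operatorname{dist}(x_k,\partial\Omega)/r_k$ either tends to infinity (the interior case) or stays bounded (the boundary case).

\emph{Step 1: rescaling.} In the interior case put $\Theta_k(x)=x_k+x$. In the boundary case let $z_k\in\partial\Omega$ be nearest to $x_k$. Compose the graph chart over the tangent plane at $z_k$ with a linear map, to obtain a diffeomorphism $\Theta_k$ of a fixed half ball onto a neighbourhood of $z_k$ in $\overline\Omega$. We choose it so that the flat part goes into $\partial\Omega$, $\Theta_k(0)=z_k$, $D\Theta_k(0)$ is isometric on $T$, and $D\Theta_k(0)e_n=\beta(z_k)$. The maps $\Theta_k^{\pm1}$ are bounded in $C^{2,\alpha}$. The matrices $D\Theta_k(0)^{\pm1}$ are bounded in terms of $\lambda$, and are orthogonal in the isotropic case.

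Let $Y_k=y_k\circ\Theta_k$, let $P_k$ be its second order Taylor polynomial at $0$, and put
\[ v_k(x)=r_k^{-2-\alpha}(Y_k-P_k)(r_kx). \]
We have $D^2Y_k=D\Theta_k^TD^2y_kD\Theta_k+Dy_k\cdot D^2\Theta_k$. So $|Y_k|_2\le C\varepsilon_k$ and $[D^2v_k]_\alpha\le C$. The points corresponding to $x_k$ and $\bar x_k$ stay bounded, and the values of $D^2v_k$ at them differ by at least $c-C\varepsilon_k$, with $c>0$. Hence a subsequence of $v_k$ converges locally in $C^2$, on $\RR^n$ or on $H$, to a function $v$ such that
\begin{equation}\label{contra}
[D^2v]_\alpha<\infty,\qquad D^2v\mbox{ is not constant},
\end{equation}
and $v$ vanishes to second order at $0$.

\emph{Step 2: the equation.} Put the lower order terms into the data. The equation becomes $\sup_u\{\tilde a_u:D^2Y_k+\tilde f_u\}=0$, with $[\tilde a_u]_\alpha\le C$ and $[\tilde f_u]_\alpha\le C\varepsilon_k$. By equicontinuity it holds up to the boundary.

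Fix $x$, and choose $u_k$ which attains the supremum at $r_kx$ to within $r_k$. At any other point $r_kz$ the expression for $u_k$ is nonpositive. Subtracting and dividing by $r_k^\alpha$, we get
\[ \tilde a_{u_k}(r_kx):(D^2v_k(z)-D^2v_k(x))\le o(1). \]
Passing to a subsequence depending on $x$, we obtain (S1) for $v$, with a constant $\lambda'=\lambda'(n,\lambda)$ in place of $\lambda$. In the isotropic case $a(x)=I/n$.

In the interior case $v$ therefore solves $F(D^2v)=0$ in $\RR^n$, with $F$ a convex operator and $F(0)=0$. Theorem \ref{known}(i), with $N=0$ and $\gamma=1$, gives $[D^2v]_{\gamma';B_R}\le CR^{\alpha-\gamma'}$. This contradicts (\ref{contra}) if $\alpha<\gamma'$. In the isotropic case $D^2v$ is harmonic with sublinear growth, which contradicts (\ref{contra}) for any $\alpha<1$.

\emph{Step 3: the boundary condition.} Let $\xi^1,\dots,\xi^{n-1}$ be the first $n-1$ components of $\Theta_k^{-1}$. On $\partial\Omega$,
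\[
A_u^{ij}\partial_{ij}y_k=A_u^{ij}\partial_i\xi^l\partial_j\xi^m\,D_{lm}Y_k+A_u^{ij}\partial_{ij}\xi^m\,D_mY_k .
\]
So the boundary condition takes the form
\begin{equation}\label{flatbc}
\sup_u\{\tilde A_u:D'^2Y_k+\tilde g_u\}+D_nY_k+R_k=0,\qquad
R_k=(\tilde\beta-e_n)\cdot DY_k-\varphi\circ\Theta_k .
\end{equation}
Here $|\tilde\beta|_{1,\alpha}\le C$, $\tilde\beta(0)=e_n$, and $\tilde g_u$ contains $g_u$ and all the lower order terms coming from $V_u$. The trace of $\tilde A_u$ is comparable to $\mu_u\circ\Theta_k$. Therefore (A3) and (\ref{prod}) give
\begin{equation}\label{wt}
\varepsilon_k|\tilde A_u(z)-\tilde A_u(x)|+|\tilde g_u(z)-\tilde g_u(x)|
\le C\varepsilon_k|z-x|^\alpha(\tr\tilde A_u(x)+|z-x|).
\end{equation}
Since $\tilde\beta(0)=e_n$, we also have $|D'R_k(x)-D'R_k(0)|\le C\varepsilon_k|x|^\alpha$. Hence there are $d_k\in\RR$ and $\ell_k\in\RR^{n-1}$ such that
\begin{equation}\label{first}
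(D_nY_k+R_k)(r_kx)=d_k+r_k^{1+\alpha}\big(D_nv_k(x)+\ell_k\cdot x'+o(1)\big)
\end{equation}
locally uniformly on $T$. Passing to a subsequence, we may assume that either $\ell_k\to\ell$ or $|\ell_k|\to\infty$.

Now fix $x\in T$. Choose $u_k$ which attains the supremum in (\ref{flatbc}) at $r_kx$ to within $r_k^2$, and put
\[
s_k=\tr\tilde A_{u_k}(r_kx)+r_k,\qquad\widehat A_k=\tilde A_{u_k}(r_kx)/s_k,\qquad\theta_k=r_k/s_k .
\]
Compare the expressions for $u_k$ at $r_kz$ and $r_kx$, as in Step 2, and divide by $r_k^\alpha s_k$. By (\ref{wt}), (\ref{first}) and $|Y_k|_2\le C\varepsilon_k$,
\[
\widehat A_k:(D'^2v_k(z)-D'^2v_k(x))+\theta_k(D_nv_k(z)-D_nv_k(x))+\theta_k\ell_k\cdot(z'-x')\le o(1),
\]
locally uniformly for $z\in T$. Taking $z'=x'+\ell_k/|\ell_k|$ when $\ell_k\ne0$ shows that $\theta_k\ell_k$ is bounded. Along a subsequence depending on $x$, we have $\widehat A_k\to A$, $\theta_k\to\theta$ and $\theta_k\ell_k\to m$, with $\tr A+\theta=1$. By (A2), $A\in\cK_{n-1}$, after decreasing $\lambda'(n,\lambda)$ if necessary.

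If $\ell_k\to\ell$, then $m=\theta\ell$, and the limit inequality is (S2). If $|\ell_k|\to\infty$, then $\theta=0$, and the limit inequality gives $m\cdot(z'-x')\le C|z-x|^\alpha$ for all $z\in T$. So $m=0$, and (S2) holds with $\ell=0$.

Thus $v\in\cS(\lambda')$. If $\alpha<\alpha_1(n,\lambda')$, Theorem \ref{liou} contradicts (\ref{contra}), and we take $\alpha_0=\min\{\alpha_1,\gamma',1/2\}$. In the isotropic case every $A$ is a multiple of the identity, and Theorem \ref{liou2} gives the contradiction for all $\alpha<1/2$. \fin

\begin{theorem}\label{main}
Assume (A1)--(A5) and (\ref{range}). Then (\ref{bell}) has a solution $\bar y\in C^{2,\alpha}(\overline\Omega)$, and every viscosity solution equals $\bar y$. The norm $|\bar y|_{2,\alpha}$ is bounded in terms of $n,\lambda,K,\alpha,\Omega,c_0$ and the $C^{1,\alpha}$ norms of $\varphi$ on bounded sets.
\end{theorem}

\pro Once $\bar y$ exists, uniqueness follows from Lemma \ref{comp} with $s=0$.

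We prove the bound next. Let $y\in C^{2,\alpha}(\overline\Omega)$ be a solution. Comparing it with the zero function in Lemma \ref{comp} gives $|y|\le(K+|\varphi(\cdot,0)|_0)\psi$. The chain rule and the interpolation inequality $|y|_1^{1+\alpha}\le C|y|_0^\alpha|y|_{1,\alpha}$ give, for every $\delta>0$,
\[
|\varphi(\cdot,y)|_{1,\alpha}\le C(1+|y|_{1,\alpha}+|y|_1^{1+\alpha})\le C(1+|y|_{1,\alpha})\le\delta|y|_{2,\alpha}+C_\delta .
\]
Theorem \ref{est} now yields the stated bound.

For existence we regularize. Choose $u_1,u_2,\ldots\in U$ whose coefficients and data are dense, in the supremum norm, among those of all $u\in U$. Let
\begin{equation}\label{soft}
S_m(X_1,\dots,X_m)=\frac1m\log\sum_{i=1}^me^{mX_i}
=\max_\omega\sum_{i=1}^m\omega_i\Big(X_i-\frac1m\log\omega_i\Big),
\end{equation}
where $\omega$ ranges over the probability vectors. Note that $0\le S_m-\max_iX_i\le(\log m)/m$. Let $\varphi_m$ be the mollification of $\varphi$ in the variable $y$ at scale $1/m$, and put
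\begin{align*}
\cF_m[y]&=S_m\big((L_{u_i}y+f_{u_i})_{i\le m}\big),\\
\cG_m[y]&=\tfrac1m\Delta_{\partial\Omega}y+S_m\big((V_{u_i}y+g_{u_i})_{i\le m}\big)+\beta\cdot Dy-\varphi_m(x,y).
\end{align*}
By (\ref{soft}) these operators are again of the form (\ref{bell}), with $\omega$ as the control. Our assumptions are preserved by convex combinations, by adding $\Pi/m$ to $A_u$, and by adding bounded constants to $f_u$ and $g_u$. So (A1)--(A5) hold for the new problem with the same $\lambda$, and with the other bounds independent of $m$. Isotropy is also preserved.

Fix $m$ and consider, for $0\le t\le1$,
\begin{equation}\label{homot}
\cF_m[y]=(1-t)\cF_m[0]\ \mbox{ in }\Omega,\qquad\cG_m[y]=(1-t)\cG_m[0]\ \mbox{ on }\partial\Omega .
\end{equation}
For $t=0$ it is solved by $y=0$. The map $(\cF_m,\cG_m)$ is of class $C^1$ from $C^{2,\alpha}(\overline\Omega)$ to $C^\alpha(\overline\Omega)\times C^\alpha(\partial\Omega)$. Since the gradient of $S_m$ is a probability vector, its derivative satisfies the hypotheses of Theorem \ref{linear}. So the set of $t$ for which (\ref{homot}) is solvable is open.

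The right sides of (\ref{homot}) are in $C^\alpha$, and the boundary diffusion has trace at least $1/m$. They can therefore be included in the data, with a constant $K$ depending on $m$ but not on $t$. The bound proved above and the Arzel\`a--Ascoli theorem show that the set of such $t$ is also closed.

We thus have a solution $y_m$ for $t=1$, where the bound is independent of $m$. A subsequence converges in $C^2(\overline\Omega)$ to some $\bar y\in C^{2,\alpha}(\overline\Omega)$. By the choice of the $u_i$, $\cF_m[y_m]\to\cF[\bar y]$ and $\cG_m[y_m]\to\cG[\bar y]$ pointwise along it. Hence $\bar y$ solves (\ref{bell}). \fin

We return to the control problem. Let $U$ be a compact metric space, and let the coefficients and data be continuous in $u$. Call a pair $(u,y)$ \emph{admissible} if $u:\overline\Omega\to U$ is Borel, $y\in C^2(\overline\Omega)$, and (\ref{state}) holds at every point.

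\begin{corollary}
In this setting, under the hypotheses of Theorem \ref{main}, the cost (\ref{cost}) attains its minimum over the admissible pairs. An admissible pair $(u,y)$ is optimal if and only if $u(x)$ maximizes $u'\mapsto(L_{u'}y+f_{u'})(x)$ at every $x\in\Omega$, and maximizes $u'\mapsto(V_{u'}y+g_{u'})(x)$ at every $x\in\partial\Omega$. Every optimal state equals $\bar y\in C^{2,\alpha}(\overline\Omega)$.
\end{corollary}

\pro The functions $L_u\bar y+f_u$ and $V_u\bar y+g_u$ are jointly continuous in $(x,u)$. By the measurable selection theorem they have a Borel maximizer $\bar u(x)$, and $(\bar u,\bar y)$ is admissible. Every admissible state $y$ is a subsolution of (\ref{bell}), so $y\le\bar y$ by Lemma \ref{comp}. Since $j$ is strictly decreasing, $(u,y)$ is optimal exactly when $y=\bar y$. By uniqueness this holds exactly when $y$ solves (\ref{bell}). For an admissible pair, that is the stated maximum condition. \fin

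\section{Remarks}
\label{sect:5}

We finish with examples showing the role of the main restrictions. Let $\Omega$ be a smooth bounded domain which coincides with $\{x_n>0\}$ in the unit ball. Let $\chi\ge0$ be smooth, radial, compactly supported in that ball and equal to $1$ near $0$. Write $\zeta=x_1+ix_n$, with $0\le\arg\zeta\le\pi$.

\medskip
\emph{The exponent $1/2$ cannot be exceeded.} The function $w=-\operatorname{Re}\zeta^{5/2}$ is harmonic, and on $T$
\[ D_nw=-\tfrac52(x_1^-)^{3/2},\qquad\Delta'w=-\tfrac{15}{4}(x_1^+)^{1/2}. \]
So $\max\{D_nw,\Delta'w\}=0$. Put $Y=\chi w$, $f=-\Delta Y$ and $g=-2D'\chi\cdot D'w-w\Delta'\chi$. Both $f$ and $g$ are Lipschitz, and $y=Y$ solves
\[
\Delta y+f=0\ \mbox{ in }\Omega,\qquad\max\{\partial_\nu y,\ \Delta_{\partial\Omega}y+g\}=y-Y(x)\ \mbox{ on }\partial\Omega .
\]
This is an isotropic problem with two controls, $V_0=0$ and $V_1=\Delta_{\partial\Omega}-\partial_\nu$. It satisfies (A1)--(A5) for every $\alpha<1$, but $Y\notin C^{2,\alpha}(\overline\Omega)$ for $\alpha>1/2$. We do not know whether Theorem \ref{est} holds for isotropic problems at $\alpha=1/2$.

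\medskip
\emph{Condition (A2) cannot be omitted.} Let
\[ h=-\frac1{2\pi}\operatorname{Re}(\zeta^2\log\zeta)-x_1x_n . \]
This function is harmonic and locally $C^{1,\alpha}$ on $H$ for every $\alpha<1$. It satisfies
\[ D_nh=-x_1^+\ \mbox{ on }T,\qquad D_{11}h=-\frac1\pi\log|\zeta|-\frac3{2\pi}. \]
Let $n\ge3$, and let $\bar A\ge0$ be any nonzero singular symmetric matrix of order $n-1$. After a rotation it is diagonal, with $\bar A^{11}=0<\bar A^{22}$. Put
\[
Q=\frac{x_1x_2^2}{2\bar A^{22}},\qquad Y=\chi h+Q,\qquad f=-\Delta Y,\qquad g=-\chi h\,\bar A:D'^2\chi ,
\]
and consider the problem
\begin{align*}
\Delta y+f&=0&&\mbox{in }\Omega,\\
\max\{0,\ \chi\bar A:D'^2y+g\}+\partial_\nu y&=\partial_\nu Q+y-Y(x)&&\mbox{on }\partial\Omega .
\end{align*}
It satisfies (A1) and (A3)--(A5) for all $\alpha\le1/2$. The function $Y$ is smooth in $\Omega$, belongs to $C^1(\overline\Omega)$, and is smooth in the variables on which $\bar A:D'^2$ acts. On the boundary,
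\[ \chi\bar A:D'^2Y+g=\chi x_1,\qquad\partial_\nu Y=\partial_\nu Q-\chi x_1^+ . \]
Hence $Y$ is a viscosity solution. Lemma \ref{comp} does not use (A2), so any solution in $C^2(\overline\Omega)$ would equal $Y$. But $D_{11}Y$ is unbounded, so there is none.

A closed cone of nonnegative matrices satisfies the inequality in (A2), for some $\lambda>0$, exactly when it contains no nonzero singular matrix. In this sense (A2) is the weakest possible condition on the cone of admissible boundary diffusions.

\medskip
\emph{The other boundary coefficients.} The same function gives local examples. The harmonic functions $h$ and, for $n\ge3$, $h+x_1x_2$ satisfy on $T$
\[ D_ny+\max\{0,x_1\}=0\qquad\mbox{and}\qquad D_ny+\max\{0,D_2y\}=0 \]
respectively. So second derivatives can be unbounded if the cost or the direction of reflection is controlled freely where there is no diffusion. The weights in (A3) and (A5) exclude this.

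Also, $m=x_1^+/D_{11}h$ extends to a nonnegative $C^1$ function near $0$ on $T$, and $h$ satisfies $D_nh+m\Delta'h=0$ there in the viscosity sense. Thus a degenerate diffusion coefficient of class $C^1$ is not enough, even for a linear problem.

\medskip
\emph{Convexity.} Let $k$ be a positive integer and $\delta=1/(2k)$. The harmonic function $y=\operatorname{Im}(x_n-ix_1)^{2+\delta}$ is odd in $x_1$. For $x_n=0$ and $x_1>0$ it satisfies $\Delta'y=c_1x_1^\delta$ and $D_ny=-c_2x_1^{1+\delta}$, with $c_1,c_2>0$. Therefore
\[ D_ny+c\,(\Delta'y)^{2k+1}=0\ \mbox{ on }T \]
for some $c>0$, and $y$ is no better than $C^{2,\delta}$. So no universal exponent $\alpha_0$ exists for monotone boundary operators that are not convex, even for the Laplace equation in the plane.

\end{document}
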